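# The Regret Frontier of Semi-Parametric Bandits with Unknown Bias, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $N$ fixed arms whose expected rewards lie within an unknown distance $\epsilon$, in the maximum norm, of a linear function of known features. We determine which worst-case regret guarantees can hold at all values of $\epsilon$ at once, up to logarithmic factors. The result covers every feature matrix with an intercept and a nonconstant feature, for expected rewards in $[0,1]$ and standard Gaussian noise. Our algorithm, *Budgeted Semi-Parametric Elimination* (BSPE), has one parameter, a budget $B$, and never estimates the bias. For every policy and horizon $T$, some budget makes the worst-case regret of BSPE at most $O(\log T\log(NT))$ times that of the policy, at every bias level simultaneously. The frontier is $B+T\omega(\epsilon,B)$, where $\omega$ is defined by an experimental design problem on the features. The main step is a construction showing that a robust policy pays the full price of robustness on an exactly linear instance. We also give features for which the optimal regret is $\tilde\Theta(T^{2/3})$, while policies that quickly abandon clearly poor arms suffer $\tilde\Omega(T^{5/6})$.

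## 1 Introduction

In a stochastic bandit problem, an agent pulls one of $N$ arms in each of $T$ rounds and observes a noisy reward. In recommendation and advertising, $N$ is often too large for every arm to be tried. Features let the agent judge an arm without pulling it, but they rarely predict its reward exactly.

The two classical approaches lie at opposite extremes. Non-parametric algorithms ignore the features and have regret of order $\sqrt{NT}$. Linear algorithms with $d$ features have regret $\tilde O(\sqrt{dT})$ if the model is exact. Ou et al. (2019) combine the two in a *semi-parametric* model, where each expected reward is a linear function plus an arm-specific bias. They state a Bayesian regret bound of $\tilde O(\sqrt N^{1-\alpha}d^\alpha\sqrt T)$, where both $\alpha$ and the tuning depend on the largest bias $\epsilon$. They close by asking how to identify the bias automatically, so as to collect the largest reward.

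Later algorithms achieve $\tilde O(\sqrt{dT}+\epsilon\sqrt d\,T)$ without knowing $\epsilon$, which is nearly tight for the worst features (Lattimore, Szepesvári, and Weisz 2020). However, an agent faces one known feature matrix, and it may be far from the worst. The agent can also accept more regret on linear instances in exchange for less on biased ones. So the question is: *for the given features, which guarantees can hold at all bias levels at once, and which policy attains them?*

We answer this question for every feature matrix with an intercept and a nonconstant feature. Throughout, expected rewards lie in $[0,1]$, the noise is standard Gaussian, and regret is the worst case over instances with a given bound on the bias.

- **The frontier.** We define $\omega(\epsilon,B)$, the accuracy that a regret budget $B$ can buy under bias $\epsilon$. BSPE has regret $\tilde O(B)+O(T\omega(\epsilon,B))$ for all $\epsilon$ at once. Conversely, a policy with regret at most $B$ on linear instances has regret $\Omega(T\omega(\epsilon,B))$ at every bias level $\epsilon$.
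- **One parameter suffices.** Every policy, including any that tests or estimates the bias, is therefore matched at all bias levels by a single run of BSPE, up to two logarithmic factors.
- **The price of not knowing the bias.** Let $\sqrt T\le B\le T$. Let $\tau\le T$ be the longest horizon over which an agent that knows $\epsilon$ can keep its regret within $B$. Then the frontier equals $\tilde\Theta(BT/\tau)$, whatever the features are.
- **Poor arms must sometimes be kept.** For some features, the best way to limit the effect of bias is to keep pulling arms known to be poor. Abandoning them loses a polynomial factor.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 proves the matching bounds, Section 6 evaluates them on examples, and Section 7 concludes.

## 2 Related Work

Gopalan, Maillard, and Zaki (2016) and Ghosh, Chowdhury, and Gopalan (2017) studied linear bandits under misspecification. The latter showed that being optimal on linear instances can force linear regret on biased ones. Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020) identified the $\sqrt d$ amplification of the bias for the worst features. Foster et al. (2020) obtained this amplification with unknown $\epsilon$ for changing arm sets.

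Several results take the features into account. Lattimore, Szepesvári, and Weisz (2020) characterize the number of noiseless queries needed to estimate all rewards. Réda, Tirinzoni, and Degenne (2021) give an asymptotically optimal identification algorithm for known $\epsilon$, and show that fixed-confidence identification cannot adapt to $\epsilon$. Maran and Szepesvári (2026) reduce the amplification for classes of kernels, using Lebesgue constants and localization. For a single known model class, the decision-estimation coefficient gives general upper and lower regret bounds (Foster et al. 2022; Foster, Golowich, and Han 2023). Our known-bias result, Corollary 1(b), is an explicit characterization of that kind. Our main contribution is the simultaneous statement over all bias levels.

Regret frontiers are known for favored arms (Lattimore 2015), unknown smoothness (Hadiji 2019), nested policy classes (Marinov and Zimmert 2021), and unknown dimension (Zhu and Nowak 2022). Their lower bounds use a specific or specially built structure. Ours must work inside an arbitrary given feature matrix, which requires the new construction in Lemma 5.

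We borrow several tools. The duality between linear estimators and hard perturbations follows Donoho (1994). Pricing arms by their gaps follows Lattimore and Szepesvári (2017) and Wagenmaker, Katz-Samuels, and Jamieson (2021). Sampling from a design and using a robust mean follows Camilleri, Katz-Samuels, and Jamieson (2021). Running the most robust phases first also appears in Hadiji (2019).

## 3 Problem Formulation

Arm $i\in\{1,\dots,N\}$ has a known feature vector $x_i\in\mathbb R^d$. Let $X$ be the matrix with rows $x_i^\top$, and let $V=\{X\theta:\theta\in\mathbb R^d\}$. After removing redundant features, $\dim V=d$.

**Assumption 1.** $V$ contains the all-ones vector $\mathbf 1$ and a nonconstant vector.

This assumption is in force throughout. A vector is *within $\epsilon$ of $V$* if it belongs to $V+[-\epsilon,\epsilon]^N$. The instances with bias at most $\epsilon\ge0$ are

$$\mathcal R_\epsilon=\{r\in[0,1]^N:\ r\text{ is within }\epsilon\text{ of }V\}.\tag{1}$$

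Thus $\mathcal R_0$ is the linear class, and $\mathcal R_{1/2}=[0,1]^N$ is the non-parametric class. Ou et al. (2019) bound the norm of $\theta$. We bound the rewards instead, so the problem does not depend on the basis of $V$.

In round $t\le T$, a possibly randomized policy $\pi$ selects an arm $i_t$. It observes $y_t=r_{i_t}+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. The policy knows $X$ and $T$. Write $\Delta_i(r)=\max_jr_j-r_i$ for the gap of arm $i$. The regret at bias level $\epsilon$ is

$$R_\epsilon(\pi)=\sup_{r\in\mathcal R_\epsilon}\mathbb E_r\sum_{t=1}^T\Delta_{i_t}(r).\tag{2}$$

The minimax regret with known bias is $R^*(\epsilon,T)=\inf_\pi R_\epsilon(\pi)$. With unknown bias, the object of interest is the whole curve $\epsilon\mapsto R_\epsilon(\pi)$.

We write $e_a$ for a standard basis vector. An *allocation* is a vector $n\in[0,\infty)^N$, with total mass $|n|=\sum_in_i$. We set $0/0=0$ and $c^2/0=\infty$ for $c\ne0$. A tilde hides factors polylogarithmic in $N$ and $T$. All other hidden constants are universal.

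## 4 Budgeted Semi-Parametric Elimination

To estimate $r_a$, choose coefficients $c\in\mathbb R^N$ with $\sum_ic_ix_i=x_a$, and estimate $\langle c,r\rangle$. The vector $c-e_a$ is orthogonal to $V$. Hence every $h$ within $\epsilon$ of $V$ satisfies

$$|\langle c,h\rangle-h_a|\le\epsilon\|c-e_a\|_1.\tag{3}$$

With $n_i$ pulls of each arm $i$, the variance is $\sum_ic_i^2/n_i$. The choice $c=e_a$ is the unbiased non-parametric estimate. Other choices share samples among arms and incur some bias.

Call $c$ an *$(\epsilon,\sigma)$-certificate* for arm $a$ under the allocation $n$ if

$$\sum_ic_ix_i=x_a,\qquad \epsilon\|c-e_a\|_1\le\sigma,\qquad \sum_i\frac{c_i^2}{n_i}\le\sigma^2.\tag{4}$$

For $s\in(0,\infty)^N$, let $C_\epsilon(s)$ be the infimum of $\langle n,s\rangle$ over allocations under which every arm $a$ has an $(\epsilon,s_a)$-certificate.

When we seek a $\delta$-optimal arm, $s_i=\Delta_i(r)+\delta$ serves both as the accuracy needed for arm $i$ and as the price of pulling it. We therefore define

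$$\Gamma(\epsilon,\delta)=\sup_{r\in\mathcal R_\epsilon}C_\epsilon\big(\Delta(r)+\delta\mathbf 1\big),\tag{5}$$

$$\omega(\epsilon,B)=\min\big\{1,\ \inf\{\delta>0:\Gamma(\epsilon,\delta)\le B\}\big\}.\tag{6}$$

So $\Gamma$ is the cost of accuracy $\delta$, and $\omega$ is the accuracy that the budget $B>0$ buys. Both functions depend only on the features.

### 4.1 The Algorithm

BSPE works in phases with tolerances $\delta_m=2^{1-m}$. It keeps a candidate set $A$ and a price $p_i$ for each arm. Candidates have price $\delta_m$. An eliminated arm keeps its last price and *can still be pulled*.

Each phase finds the estimates least sensitive to bias among those that the budget affords:

$$\begin{aligned}\min_{\lambda,\ n\ge0,\ (c^a)_{a\in A}}\ \lambda\quad\text{subject to}\quad&\langle n,p\rangle\le B\quad\text{and, for all }a\in A,\\ &\sum_ic_i^ax_i=x_a,\quad\|c^a-e_a\|_1\le\lambda,\quad\sum_i\frac{(c_i^a)^2}{n_i}\le\Big(\frac{\delta_m}{128}\Big)^2.\end{aligned}\tag{7}$$

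This is a second-order cone program with $O(N^2)$ variables. If it is feasible, its minimum is attained, because the feasible pairs $(n,c)$ form a compact set. Since $\mathbf 1\in V$, we have $\sum_ic_i^a=1$, and so $n\neq0$.

A *block* consists of $q=\lceil|n|\rceil$ pulls drawn independently from the distribution $n/|n|$. For each $a\in A$, it gives the estimate

$$Z^a=\frac1q\sum_{t\in\text{block}}\frac{|n|}{n_{i_t}}\,c^a_{i_t}\,y_t.\tag{8}$$

Let $M=\lceil\log_2T\rceil$ and $L=\lceil8\ln(NT)\rceil$.

**Algorithm 1** BSPE with budget $B$ (halted after $T$ pulls)

```
A ← {1, ..., N}
for m = 1, ..., M do
    δ ← 2^(1−m)
    p_i ← δ for every i in A
    solve program (7); if it is infeasible, leave the loop
    run L independent blocks
    r̂_a ← median of the L estimates (8), for every a in A
    A ← {a in A : r̂_a ≥ max_{b in A} r̂_b − δ/4}
end for
pull a fixed arm of A in all remaining rounds
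```

The algorithm uses neither $\epsilon$ nor $\omega$. Its late phases may be badly biased, and it makes no attempt to detect this. The analysis shows that the earlier phases limit the damage.

## 5 Regret Analysis

We state the results first. Let $\Lambda=ML=O(\log T\log(NT))$. The constants are not optimized.

**Theorem 1.** *Under Assumption 1, for every $T\ge2$ and $B\ge1$, simultaneously for all $\epsilon\ge0$,*

$$R_\epsilon(\mathrm{BSPE}_B)\le3\Lambda B+2^{19}\,T\,\omega(\epsilon,B).\tag{9}$$

**Theorem 2.** *Under Assumption 1, for every $T\ge1$, every policy $\pi$ satisfies $R_0(\pi)\ge\sqrt T/4$ and*

$$R_\epsilon(\pi)\ge2^{-15}\,T\,\omega\big(\epsilon,R_0(\pi)\big)\qquad\text{for all }\epsilon\ge0.\tag{10}$$

Since also $R_\epsilon(\pi)\ge R_0(\pi)$, the frontier is the one-parameter family of curves

$$F(\epsilon,B)=B+T\omega(\epsilon,B).$$

**Corollary 1.** *Under Assumption 1, the following hold for $T\ge2$.*

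*(a) For every policy $\pi$, the budget $B=4R_0(\pi)$ gives, for all $\epsilon\ge0$,*

$$R_\epsilon(\mathrm{BSPE}_B)=O\big(\Lambda R_0(\pi)+R_\epsilon(\pi)\big)=O(\Lambda)\,R_\epsilon(\pi).$$

*(b) The ratio of $R^*(\epsilon,T)$ to $\inf_{B\ge1}F(\epsilon,B)$ lies between $\Omega(1)$ and $O(\Lambda)$.*

*(c) Let $\sqrt T\le B\le T$, and let $\tau$ be the largest integer $t\le T$ with $R^*(\epsilon,t)\le B$. The ratio of $BT/\tau$ to $F(\epsilon,B)$ lies between $\Omega(1)$ and $O(\Lambda)$.*

Part (c) has a simple reading. Imagine an agent that knows $\epsilon$, learns until its regret reaches $B$, and then continues at the same average regret. Up to logarithmic factors, BSPE matches this agent for all $\epsilon$ at once. A policy whose regret on linear instances is $B$ cannot do better for any $\epsilon$.

The proof has three steps. Section 5.1 proves the upper bound. Section 5.2 turns the dual of the design problem into a hard linear instance. Section 5.3 applies a change of measure to that instance. We use the following scaling properties throughout.

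**Lemma 1.** *$\Gamma$ and $\omega$ are nondecreasing in $\epsilon$, and $\omega$ is nonincreasing in $B$. For $\kappa\ge1$,*

$$\Gamma(\epsilon,\delta)\le\frac N\delta,\qquad\Gamma(\epsilon,\kappa\delta)\le\frac{\Gamma(\epsilon,\delta)}\kappa,\qquad\omega(\epsilon,B/\kappa)\le\kappa\,\omega(\epsilon,B).$$

*Moreover, $\Gamma(\epsilon,\delta)<B$ whenever $\omega(\epsilon,B)<\delta\le1$.*

*Proof.* Monotonicity follows from the definitions. Taking $c=e_a$ and $n_a=s_a^{-2}$ gives $C_\epsilon(s)\le\sum_a1/s_a$, which proves the first inequality.

An $(\epsilon,\sigma)$-certificate under $n$ is an $(\epsilon,\kappa\sigma)$-certificate under $n/\kappa^2$. Hence $C_\epsilon(\kappa s)\le C_\epsilon(s)/\kappa$. If $r\in\mathcal R_\epsilon$, then $r/\kappa\in\mathcal R_\epsilon$ and

$$\Delta(r)+\kappa\delta\mathbf 1=\kappa\big(\Delta(r/\kappa)+\delta\mathbf 1\big).$$

This proves the second inequality, and the third follows from it.

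For the last claim, choose $\delta'<\delta$ with $\Gamma(\epsilon,\delta')\le B$. Then apply the second inequality with $\kappa=\delta/\delta'>1$. □

### 5.1 Upper Bound

Fix $r\in\mathcal R_\epsilon$ and write $\Delta=\Delta(r)$. For the analysis, let the algorithm continue beyond round $T$, and count regret only in the first $T$ rounds. Let $A_m$ be the candidate set after $m-1$ completed phases.

**Lemma 2.** *With probability at least $1-1/T$, every completed phase $m$ and every $a\in A_m$ satisfy*

$$|\hat r_a-\langle c^a,r\rangle|\le\delta_m/32.$$

*Proof.* Condition on the history before phase $m$. Since $c_i^a=0$ whenever $n_i=0$, the mean of $Z^a$ is $\langle c^a,r\rangle$. Since $\mathbb E[y_t^2\mid i_t]\le2$,

$$\operatorname{Var}(Z^a)\le\frac{2|n|}q\sum_i\frac{(c_i^a)^2}{n_i}\le2\Big(\frac{\delta_m}{128}\Big)^2.$$

By Chebyshev's inequality, a block errs by more than $\delta_m/32$ with probability at most $1/8$. The median can err by that much only if at least half of the blocks do. By Hoeffding's inequality, this has probability at most $e^{-2L(3/8)^2}\le(NT)^{-2}$. Take a union bound over $N$ arms and $M\le T$ phases. □

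Call this event $G$. Set $\bar\delta=256\,\omega(\epsilon,2^{-11}B)$. Let $m_0$ be the first $m\le M$ with $\delta_m\le\bar\delta$, or $M+1$ if there is none. By Lemma 1,

$$\delta_{m_0}\le\max\{\bar\delta,1/T\}\le2^{19}\omega(\epsilon,B)+1/T.\tag{11}$$

**Lemma 3.** *On $G$, all phases before $m_0$ are feasible, and for every $m\le m_0$:*

1. *$A_m$ contains an optimal arm, and $\Delta_a\le\delta_m$ for all $a\in A_m$;*
2. *$\Delta_i\le p_i\le8\Delta_i$ for all $i\notin A_m$.*

*Proof.* Both statements hold for $m=1$. Suppose they hold for some $m<m_0$, and put

$$s=\frac{\Delta+\delta_m\mathbf 1}{256}=\Delta(r/256)+\frac{\delta_m}{256}\mathbf 1.$$

We have $r/256\in\mathcal R_\epsilon$ and $\delta_m/256>\omega(\epsilon,2^{-11}B)$. By Lemma 1, some allocation $n$ with $\langle n,s\rangle\le2^{-11}B$ gives every arm $a$ an $(\epsilon,s_a)$-certificate.

The prices in phase $m$ satisfy $p_i\le8(\Delta_i+\delta_m)=2^{11}s_i$, so $\langle n,p\rangle\le B$. Every candidate has $s_a\le\delta_m/128$. Thus (7) is feasible, and its optimal value satisfies $\epsilon\lambda\le\delta_m/128$. By (3) and the event $G$,

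$$|\hat r_a-r_a|\le\delta_m/16\qquad\text{for all }a\in A_m.$$

Consequently an optimal arm survives. Every survivor has gap at most $\delta_m/4+\delta_m/8\le\delta_{m+1}$. Every arm eliminated in this phase has gap between $\delta_m/8$ and $\delta_m$, and it keeps the price $\delta_m$. □

*Proof of Theorem 1.* Work on $G$. In every phase up to $m_0$, Lemma 3 gives $\Delta_i\le p_i$ for all arms. In later phases, arms outside $A_{m_0}$ keep prices that bound their gaps, and arms inside $A_{m_0}$ have gap at most $\delta_{m_0}$. Therefore

$$\Delta_i\le p_i+\delta_{m_0}$$

holds for every arm in every phase, however biased the late estimates are. The arm played after the loop lies in $A_{m_0}$. So the regret on $G$ is at most $T\delta_{m_0}$ plus the total price of the pulls made inside the loop.

Given any history, the expected total price of a phase is $Lq\langle n,p\rangle/|n|$. This is at most $L(B+1)$, because $q\le|n|+1$ and $p_i\le1$. The complement of $G$ contributes at most $1$ to the expected regret. By (11), the expected regret is at most

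$$\Lambda(B+1)+2^{19}T\omega(\epsilon,B)+2,$$

which implies (9). □

### 5.2 A Hard Linear Instance

A large design cost means that some perturbations of the rewards are hard to detect. This alone does not prove Theorem 2. The design charges at least $\delta$ for every pull, whereas a policy pays nothing for pulling an optimal arm. Optimal or nearly optimal arms might therefore supply the needed information almost for free.

We remove this obstacle by constructing a linear instance on which the information from *every* arm is bounded by a multiple of its actual gap.

Fix $0<\delta\le1$ and $r\in\mathcal R_\epsilon$. Put

$$s=\Delta(r)+\delta\mathbf 1\in[\delta,2]^N,\qquad Q=C_\epsilon(s).$$

Let $\mathcal H$ be the compact set of vectors $h$ that are within $\epsilon$ of $V$ and satisfy $\max_i|h_i|/s_i=1$.

**Lemma 4.** *If $Q>0$, there is a finitely supported random vector $h\in\mathcal H$ with*

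$$\mathbb E h_i^2\le s_i/Q\qquad\text{for all }i.\tag{12}$$

*Proof.* Take a strictly positive allocation $n$ with $\langle n,s\rangle<Q$. Some arm $a$ has no $(\epsilon,s_a)$-certificate under $n$. Let

$$K_1=\Big\{h:\sum_in_ih_i^2\le1\Big\},\qquad K_2=V+[-\epsilon,\epsilon]^N.$$

For convex sets whose relative interiors meet, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained (Rockafellar 1970, Corollary 16.4.1). Both relative interiors contain $0$, so

$$\max_{h\in K_1\cap K_2}h_a=\min_{c:\,X^\top c=x_a}\Big[\Big(\sum_i\frac{c_i^2}{n_i}\Big)^{1/2}+\epsilon\|c-e_a\|_1\Big].$$

The right side exceeds $s_a$, since otherwise its minimizer would be a certificate. Take a maximizer $h$ and divide it by $\max_i|h_i|/s_i>1$. This gives $h\in\mathcal H$ with $\sum_in_ih_i^2\le1$.

Let $\mathcal W$ be the convex hull of $\{(h_i^2/s_i)_i:h\in\mathcal H\}$, which is compact. Apply the preceding argument to $n_i=Q'\xi_i/s_i$, where $0<Q'<Q$ and $\xi$ is a strictly positive probability vector. It gives $\min_{w\in\mathcal W}\langle\xi,w\rangle\le1/Q'$.

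By continuity, this minimum is at most $1/Q$ for every probability vector $\xi$. The minimax theorem then gives $w\in\mathcal W$ with $\max_iw_i\le1/Q$. Writing $w$ as a finite convex combination proves (12). □

**Lemma 5.** *Suppose $\epsilon\le\delta/12$ and $Q\ge96/\delta$. There are a vector $u\in V$, an arm $k$, and a finitely supported random vector $z$ with the following properties.*

1. *For every arm $i$,*
$$\frac Q2\,\mathbb Ez_i^2\ \le\ u_k-u_i\ \le\ 12s_i.\tag{13}$$
2. *Every realization of $z$ is within $2\epsilon$ of $V$ and has $\|z\|_\infty\le4$.*
3. *With probability at least $1/2$, some arm $a$ has $|z_a|\ge s_a/2$.*

*Proof.* Take $h$ from Lemma 4. For each realization, choose $g\in V$ with $\|h-g\|_\infty\le\epsilon$. Also choose $v\in V$ with $\|r-v\|_\infty\le\epsilon$. Define

$$\psi(y)=\operatorname{sign}(y)\,(|y|-2\epsilon)_+,\qquad\phi(y)=\tfrac12\psi(y)^2.$$

The function $\phi$ is convex, and its derivative $\psi$ is 1-Lipschitz. Every such function satisfies (Nesterov 2004, Theorem 2.1.5)

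$$\phi(y')-\phi(y)-\psi(y)(y'-y)\ge\tfrac12\big(\psi(y')-\psi(y)\big)^2.\tag{14}$$

Since $|g_i-h_i|\le\epsilon$, we also have

$$|h_i|-3\epsilon\le|\psi(g_i)|\le(|h_i|-\epsilon)_+.\tag{15}$$

The quantity $\mathbb E\phi(g_i)$ measures the information in arm $i$, and it is a convex function of $x_i$. We choose the arm with the largest sum of reward and scaled information. We then tilt the rewards by the gradient of the information at that arm:

$$k\in\arg\max_i\big\{v_i+Q\,\mathbb E\phi(g_i)\big\},\qquad u=v+Q\,\mathbb E[\psi(g_k)\,g],\qquad z_i=\psi(g_i)-\psi(g_k).$$

The vector $u$ is a linear combination of vectors in $V$, so $u\in V$.

*Left side of (13).* The choice of $k$ gives $v_k-v_i\ge Q\,\mathbb E[\phi(g_i)-\phi(g_k)]$. Hence, by (14),

$$u_k-u_i\ge Q\,\mathbb E\big[\phi(g_i)-\phi(g_k)-\psi(g_k)(g_i-g_k)\big]\ge\frac Q2\,\mathbb Ez_i^2.$$

*Right side of (13).* By (12) and (15), $0\le Q\,\mathbb E\phi(g_i)\le s_i/2$ for every $i$. Comparing $k$ with an optimal arm of $r$ gives

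$$r_k+\epsilon+s_k/2\ge\max_jr_j-\epsilon.$$

Since $\max_jr_j-r_k=s_k-\delta$, it follows that

$$s_k\le2\delta+4\epsilon\le3\delta\le3s_i\qquad\text{for all }i.\tag{16}$$

Next, (15) gives

$$|\psi(g_k)g_i|\le(|h_k|-\epsilon)_+(|h_i|+\epsilon)\le|h_k||h_i|+h_k^2.$$

The last step holds because the middle expression vanishes unless $\epsilon<|h_k|$. By the Cauchy–Schwarz inequality and (12),

$$Q\,\mathbb E|\psi(g_k)g_i|\le\sqrt{s_ks_i}+s_k.$$

Apply this bound to arm $i$ and to arm $k$. Also note that $v_k-v_i\le\Delta_i(r)+2\epsilon\le s_i$. With (16), we get

$$u_k-u_i\le s_i+2s_k+\sqrt{s_ks_i}+s_k\le12s_i.$$

*Property 2.* We have $|\psi(y)-y|\le2\epsilon$ for all $y$. So $z$ differs from $g-\psi(g_k)\mathbf 1\in V$ by at most $2\epsilon$ in each coordinate. Also $|z_i|\le|h_i|+|h_k|\le4$.

*Property 3.* By Markov's inequality, (12) and (16),

$$\Pr(|h_k|>\delta/4)\le\frac{16s_k}{Q\delta^2}\le\frac{48}{Q\delta}\le\frac12.$$

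Every $h\in\mathcal H$ has an arm $a$ with $|h_a|=s_a$. When $|h_k|\le\delta/4$, (15) gives

$$|z_a|\ge s_a-3\epsilon-\delta/4\ge s_a/2.\qquad\square$$

### 5.3 Lower Bound

Fix a policy $\pi$ and write $R_\epsilon=R_\epsilon(\pi)$. For two instances $r^0$ and $r^1$, let $n_i$ be the expected number of pulls of arm $i$ under $r^0$. Set

$$D=\sum_in_i(r_i^0-r_i^1)^2.$$

The Kullback–Leibler divergence from the law of the history under $r^0$ to its law under $r^1$ is $D/2$ (Lattimore and Szepesvári 2020, Lemma 15.1). By Pinsker's inequality, every statistic $W$ with values in $[0,T]$ satisfies

$$|\mathbb E_{r^0}W-\mathbb E_{r^1}W|\le T\sqrt D/2.\tag{17}$$

By Assumption 1, there is $w\in V$ with minimum $0$ and maximum $1$. Replacing $w$ by $\mathbf 1-w$ if necessary, we may assume that at least $N/2$ arms have $w_i\le1/2$.

**Lemma 6.** *(a) $R_0\ge\sqrt T/4$.*

*(b) Suppose $r^1\in\mathcal R_\epsilon$, $D\le1/4$, $\gamma\ge T^{-1/2}$, and $\max_ir_i^1\ge\max_ir_i^0+2\gamma$. Then $R_\epsilon\ge\gamma T/2$.*

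*Proof.* (a) Take $r^0=w/\sqrt T$ and $r^1=(\mathbf 1-w)/\sqrt T$. Both lie in $\mathcal R_0$, and $D\le1$. With $W=\sum_tw_{i_t}$, the two regrets sum to

$$\frac{T-\mathbb E_{r^0}W+\mathbb E_{r^1}W}{\sqrt T}.$$

By (17), this is at least $\sqrt T/2$.

(b) Let $S=\{i:r_i^1\ge\max_jr_j^0+\gamma\}$. Then $\sum_{i\in S}n_i\le D/\gamma^2\le T/4$. By (17), the expected number of pulls in $S$ under $r^1$ is at most $T/2$. Every arm outside $S$ has gap at least $\gamma$ under $r^1$. □

**Lemma 7.** *If $0<\delta\le1$ and $R_\epsilon<\delta T/512$, then $\Gamma(\epsilon,\delta)\le48R_0$.*

*Proof.* Put $\gamma=\delta/128$. The chain $\sqrt T/4\le R_0\le R_\epsilon<\delta T/512$ gives

$$\gamma>T^{-1/2}\qquad\text{and}\qquad R_0>32/\delta.\tag{18}$$

Also $R_\epsilon<\gamma T/2$. So Lemma 6(b) shows that $D>1/4$ for every pair satisfying

$$r^0\in\mathcal R_0,\qquad r^1\in\mathcal R_\epsilon,\qquad\max_ir_i^1\ge\max_ir_i^0+\delta/64.\tag{19}$$

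*Case 1: $\epsilon>\delta/12$.* Take $r^0=\delta w/64$. At least $N/2$ arms have gap at least $\delta/128$. One of them, say $a$, therefore has $n_a\le256R_0/(\delta N)$.

Take $r^1=r^0+(\delta/32)e_a$. This pair satisfies (19), so

$$\frac14<D=n_a\Big(\frac\delta{32}\Big)^2\le\frac{\delta R_0}{4N}.$$

Hence $R_0>N/\delta\ge\Gamma(\epsilon,\delta)$.

*Case 2: $\epsilon\le\delta/12$.* Fix any $r\in\mathcal R_\epsilon$, and define $s$ and $Q$ as in Section 5.2. We must show $Q\le48R_0$. If $Q<96/\delta$, this follows from (18). Otherwise, take $u,k,z$ from Lemma 5 and set

$$r^0=\tfrac12\mathbf 1+\frac{u-u_k\mathbf 1}{768}.$$

By (13), the entries of $r^0$ lie in $[15/32,1/2]$, and its maximum is $1/2$. In particular, $r^0\in\mathcal R_0$. Again by (13),

$$R_0\ge\frac1{768}\sum_in_i(u_k-u_i)\ge\frac Q{1536}\,\mathbb E\sum_in_iz_i^2.$$

The event in property 3 has probability at least $1/2$. So some realization of $z$ has both

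$$\sum_in_iz_i^2\le\frac{3072R_0}Q\qquad\text{and}\qquad|z_a|\ge\frac{s_a}2\ \text{ for some arm }a.$$

For this realization, set $r^1=r^0+\operatorname{sign}(z_a)\,z/16$. Property 2 gives $r^1\in\mathcal R_\epsilon$. Moreover,

$$r_a^1\ge\frac12-\frac{12s_a}{768}+\frac{s_a}{32}\ge\frac12+\frac\delta{64}.$$

Thus (19) holds, and

$$\frac14<D=\frac1{256}\sum_in_iz_i^2\le\frac{12R_0}Q.$$

This gives $Q<48R_0$. Taking the supremum over $r$ completes the proof. □

*Proof of Theorem 2.* The first claim is Lemma 6(a). For the second, we show that

$$\omega(\epsilon,48R_0)\le512R_\epsilon/T.$$

This is trivial if the right side is at least $1$. Otherwise, apply Lemma 7 to every $\delta\in(512R_\epsilon/T,1]$. Lemma 1 now gives

$$\omega(\epsilon,R_0)\le48\cdot512\,R_\epsilon/T\le2^{15}R_\epsilon/T.\qquad\square$$

*Proof of Corollary 1.* For any policy, Theorem 2 shows that $B=4R_0(\pi)$ satisfies $B\ge1$ and $T\omega(\epsilon,B)\le2^{15}R_\epsilon(\pi)$. Substituting in Theorem 1 proves (a). The same inequality gives $F(\epsilon,B)=O(R_\epsilon(\pi))$, which is the lower bound in (b). The upper bound in (b) is Theorem 1.

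For (c), write $F=F(\epsilon,B)$. Since $R^*(\epsilon,t)\le t$, we have $\tau\ge\lfloor B\rfloor\ge1$. At horizon $\tau$, some policy has $R_0\le R_\epsilon\le2B$. Theorem 2 and Lemma 1 give $2B\ge2^{-16}\tau\,\omega(\epsilon,B)$. As $\tau\le T$, it follows that $F=O(BT/\tau)$.

For the reverse bound, first suppose $B<6\Lambda$. Then $BT/\tau\le2T\le2B^2\le12\Lambda F$.

Otherwise, run BSPE with budget $B/(6\Lambda)$ at a horizon $2\le t\le T$. By Theorem 1 and Lemma 1, its regret is at most $B/2+2^{22}\Lambda tF/T$. This is at most $B$ whenever

$$t\le t_0:=\frac{2^{-23}BT}{\Lambda F}.$$

Since $t_0\le T$, we obtain $\tau\ge\max\{1,\lfloor t_0\rfloor\}\ge t_0/2$. Hence $BT/\tau=O(\Lambda F)$. □

## 6 Examples

We first bound $\omega$ for arbitrary features. We then evaluate it for a family on which discarding poor arms is polynomially suboptimal.

### 6.1 Arbitrary Features

**Proposition 1.** *Under Assumption 1,*

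$$\min\Big\{1,\ \max\Big(\frac dB,\ \min\Big\{\frac\epsilon2,\frac N{4B}\Big\}\Big)\Big\}\ \le\ \omega(\epsilon,B)\ \le\ \min\Big\{\frac NB,\ \max\Big(\frac dB,\ 2\epsilon\sqrt d\Big)\Big\}.$$

*Proof.* The upper bound $N/B$ follows from Lemma 1. For the other upper bound, let $s_i\ge\delta\ge2\epsilon\sqrt d$ for all $i$, and put $\tilde x_i=x_i/s_i$. The theorem of Kiefer and Wolfowitz (1960) gives a distribution $\xi$ on the arms such that $\Sigma=\sum_i\xi_i\tilde x_i\tilde x_i^\top$ is invertible and $\tilde x_a^\top\Sigma^{-1}\tilde x_a\le d$ for all $a$. Take

$$n_i=\frac{d\,\xi_i}{s_i^2},\qquad c_i^a=\xi_i\frac{s_a}{s_i}\,\tilde x_i^\top\Sigma^{-1}\tilde x_a.$$

Direct substitution gives $\sum_ic_i^ax_i=x_a$ and $\sum_i(c_i^a)^2/n_i\le s_a^2$. The Cauchy–Schwarz inequality gives $\|c^a\|_1\le s_a\sqrt d/\delta$. Hence

$$\epsilon\|c^a-e_a\|_1\le2\epsilon s_a\sqrt d/\delta\le s_a.$$

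Since $\langle n,s\rangle\le d/\delta$, we conclude that $\Gamma(\epsilon,\delta)\le d/\delta$.

For the lower bounds, take $r=0$, so that $s=\delta\mathbf 1$. Consider certificates $c^a$ under an allocation $n$. We may assume $n$ is strictly positive, since increasing it slightly preserves the certificates.

The matrix with entries $\sqrt{n_a}\,c_i^a/\sqrt{n_i}$ acts as the identity on the $d$-dimensional space $\operatorname{diag}(\sqrt n)V$. Its squared Frobenius norm is therefore at least $d$. By (4), this squared norm is at most $|n|\delta^2$. So $\Gamma(\epsilon,\delta)\ge d/\delta$.

Finally, if $\delta\le\epsilon/2$, then (4) forces $c_a^a\ge1/2$, and hence $n_a\ge1/(4\delta^2)$, for every $a$. So $\Gamma(\epsilon,\delta)\ge N/(4\delta)$. □

In particular, BSPE with $B=\sqrt{dT}$ has regret

$$\tilde O(\sqrt{dT})+O\big(\min\{\epsilon\sqrt d\,T,\ N\sqrt{T/d}\}\big).$$

Ou et al. (2019) assume $d\le\sqrt N$ and $\epsilon\le\sqrt{N/(dT)}\,(d/\sqrt N)^\alpha$ for some $\alpha\in[0,1]$. Under those conditions, this bound gives their rate on every instance of $\mathcal R_\epsilon$, without knowledge of $\alpha$.

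### 6.2 Features with Probe Arms

Fix integers $\ell\ge1$ and $J\ge\max\{\ell,2\}$, and let $\mu=2\sqrt{(\ln J)/\ell}$. Choose $\zeta_1,\dots,\zeta_J\in\{-1,1\}^\ell$ with $|\langle\zeta_j,\zeta_{j'}\rangle|\le\mu\ell$ for all $j\ne j'$. Random signs have this property with positive probability, by Hoeffding's inequality and a union bound. Nearly orthogonal vectors of this kind underlie the lower bound of Du et al. (2020).

There are three types of arms:

- $J$ *items*, with features $(1,1,\zeta_j/\ell)$;
- one *base arm*, with features $(1,1,0)$;
- $2\ell$ *probes*, with features $(1,0,\pm e_l)$ for $l\le\ell$.

Thus $d=\ell+2$ and $N=J+2\ell+1\le4J$. Assumption 1 holds.

**Theorem 3.** *For these features, $\omega(\epsilon,B)$ is within a factor $O(\sqrt{\log N})$ of*

$$\min\Big\{1,\ \frac NB,\ \frac dB+\epsilon+\min\big(\epsilon\sqrt d,\ B^{-1/2}\big)\Big\}.\tag{20}$$

*Consequently,*

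$$R^*(\epsilon,T)=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{NT},\ \sqrt{dT}+\epsilon T+\min\big(\epsilon\sqrt d\,T,\ T^{2/3}\big)\Big\}\Big).\tag{21}$$

*In particular, take $\ell=\lceil T^{1/3}\rceil$, $J=T$ and $\epsilon=T^{-1/3}$, so that $R^*(\epsilon,T)=\tilde\Theta(T^{2/3})$. Let $r^0$ be the linear instance with reward $1/4$ on the probes and $1/2$ elsewhere. Any policy that pulls probes $\tilde O(d)$ times in expectation under $r^0$ has $R_\epsilon=\tilde\Omega(T^{5/6})$.*

*Proof.* *Upper bound on $\omega$.* Let $3\epsilon\le\delta\le1$, and let $s=\Delta(r)+\delta\mathbf 1$ for any $r\in\mathcal R_\epsilon$. Give mass $s_i^{-2}$ to the base arm and to each probe, so that these arms certify themselves. Then add mass $2/\delta^2$ to the base arm and $1/(\ell\delta^2)$ to each probe.

For item $j$, put coefficient $1$ on the base arm and $\pm\zeta_{jl}/(2\ell)$ on the probe $(1,0,\pm e_l)$. These coefficients reproduce $x_j$. They satisfy $\|c-e_j\|_1=3$ and $\sum_ic_i^2/n_i\le\delta^2$. Since $s_i\le2$,

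$$\Gamma(\epsilon,\delta)\le\frac{2\ell+1}\delta+\frac8{\delta^2}.$$

Hence $\omega(\epsilon,B)=O(\epsilon+d/B+B^{-1/2})$. Together with Proposition 1, this gives the upper bound in (20).

*Lower bound on $\omega$.* Let $h^j$ equal $1$ on item $j$, $\pm\zeta_{jl}$ on the probe $(1,0,\pm e_l)$, and $0$ elsewhere. The parameter $\theta=(0,0,\zeta_j)$ shows that $h^j$ is within $\mu$ of $V$.

Let $r$ be the linear instance with reward $0$ on the probes and $1$ elsewhere, and let $\delta\le\epsilon/(2\mu)$. Suppose $n$ gives every item an $(\epsilon,\delta)$-certificate, and let $P$ be its total mass on the probes. Applying (3) and the Cauchy–Schwarz inequality to $2\delta h^j$ gives

$$2\delta\le\delta\sqrt{4\delta^2(n_j+P)}+\delta.$$

So $n_j+P\ge1/(4\delta^2)$ for every item $j$. Either $P\ge1/(8\delta^2)$, or every item has $n_j\ge1/(8\delta^2)$. Probes have price at least $1$ and items have price $\delta$, so

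$$\Gamma(\epsilon,\delta)\ge\min\Big\{\frac1{8\delta^2},\ \frac J{8\delta}\Big\}.$$

It follows that

$$\omega(\epsilon,B)\ge\min\Big\{1,\ \frac\epsilon{2\mu},\ \frac1{\sqrt{8B}},\ \frac J{8B}\Big\}.$$

Together with Proposition 1, this proves the lower bound in (20). Minimizing over $B$ in Corollary 1(b) gives (21).

*Policies that abandon the probes.* Suppose the expected number of probe pulls under $r^0$ is at most $P$, where $1\le P=\tilde O(d)$. Since $J=T$, some item $j$ is pulled at most once in expectation. Set

$$\gamma=\min\Big\{\frac\epsilon{2\mu},\ \frac1{8\sqrt P}\Big\}=\tilde\Omega(T^{-1/6}),\qquad r^1=r^0+2\gamma h^j.$$

Then $r^1\in\mathcal R_\epsilon$, its maximum is $1/2+2\gamma$, and $D\le4\gamma^2(1+P)\le1/4$. For large $T$ we have $\gamma\ge T^{-1/2}$. Lemma 6(b) then gives $R_\epsilon\ge\gamma T/2=\tilde\Omega(T^{5/6})$. □

Standard phased elimination discards the probes after $\tilde O(d)$ pulls under $r^0$, so the last bound applies to it. On the same features, BSPE with $B=\sqrt{dT}$ attains $\tilde O(T^{2/3})$ without knowing $\epsilon$.

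## 7 Conclusion

For every feature matrix satisfying Assumption 1, the achievable worst-case regret curves under unknown bias are described, up to logarithmic factors, by $B+T\omega(\epsilon,B)$. This answers the question of Ou et al. (2019) for bounded bias. The agent needs only to choose how much regret it accepts when the linear model is exact. After that choice, identifying the bias can improve the guarantee by at most a factor $O(\log T\log(NT))$.

Several questions remain. The logarithmic gap is open, and our constants are large. The lower bound allows the bias to be arbitrary within its range, so it does not limit what can be learned when biases are drawn independently from a common distribution. It would also be useful to extend the frontier to changing arm sets and nonlinear parametric parts.

## References

Camilleri, R.; Katz-Samuels, J.; and Jamieson, K. 2021. High-dimensional experimental design and kernel bandits. In *International Conference on Machine Learning*.

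Donoho, D. L. 1994. Statistical estimation and optimal recovery. *The Annals of Statistics* 22(1):238–270.

Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *International Conference on Learning Representations*.

Foster, D. J.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. In *Advances in Neural Information Processing Systems*.

Foster, D. J.; Golowich, N.; and Han, Y. 2023. Tight guarantees for interactive decision making with the decision-estimation coefficient. In *Conference on Learning Theory*.

Foster, D. J.; Rakhlin, A.; Sekhari, A.; and Sridharan, K. 2022. On the complexity of adversarial decision making. In *Advances in Neural Information Processing Systems*.

Ghosh, A.; Chowdhury, S. R.; and Gopalan, A. 2017. Misspecified linear bandits. In *AAAI Conference on Artificial Intelligence*, 3761–3767.

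Gopalan, A.; Maillard, O.; and Zaki, M. 2016. Low-rank bandits with latent mixtures. arXiv:1609.01508.

Hadiji, H. 2019. Polynomial cost of adaptation for X-armed bandits. In *Advances in Neural Information Processing Systems*.

Kiefer, J., and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12:363–366.

Lattimore, T. 2015. The Pareto regret frontier for bandits. In *Advances in Neural Information Processing Systems*.

Lattimore, T., and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *Artificial Intelligence and Statistics*.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *International Conference on Machine Learning*.

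Maran, D., and Szepesvári, C. 2026. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Marinov, T. V., and Zimmert, J. 2021. The Pareto frontier of model selection for general contextual bandits. In *Advances in Neural Information Processing Systems*.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Ou, M.; Li, N.; Yang, C.; Zhu, S.; and Jin, R. 2019. Semi-parametric sampling for stochastic bandits with many arms. In *AAAI Conference on Artificial Intelligence*.

Réda, C.; Tirinzoni, A.; and Degenne, R. 2021. Dealing with misspecification in fixed-confidence linear top-m identification. In *Advances in Neural Information Processing Systems*.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Wagenmaker, A.; Katz-Samuels, J.; and Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. In *Artificial Intelligence and Statistics*.

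Zhu, Y., and Nowak, R. 2022. Pareto optimal model selection in linear bandits. In *Artificial Intelligence and Statistics*.
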